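# Strong Condorcet Winners in Voting on Matchings: The Exact Complexity under Affine Utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** In *voting on matchings*, a model due to Boehmer and Dierking, each voter names a favorite matching of a graph and one matching must be chosen. Under affine utilities, voters rank matchings by their overlap with this favorite. Deciding whether a strong Condorcet winner exists is then known to be coNP-hard. We prove that it is complete for $\Delta_2^p=\mathrm{P}^{\mathrm{NP}}$, even on bipartite graphs of maximum degree three. Finding the winner remains $\Delta_2^p$-hard when it is promised to exist, so the outcome of every Condorcet-consistent rule is $\Delta_2^p$-hard to compute. On graphs of bounded treewidth, in contrast, a promised winner can be found in polynomial time. We also address an open question on egalitarian welfare under affine utilities. This problem is polynomial-time solvable for two voters, polynomial-time equivalent to Exact Matching for every larger fixed number of voters, and W[1]-hard in the number of voters.

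## 1 Introduction

Carol organizes the teaching in her department. Every term she assigns tutors to courses, and every member of the faculty council sends her the assignment they would like best. Members judge a proposal by the number of pairs it shares with their own. The statutes ask only one thing of Carol: if some assignment would win a majority vote against every alternative, she has to choose it.

Her colleague Dave thinks that this should be easy. Checking a proposal against all alternatives may be hard, he says, but Carol never has to do so. She only has to produce a proposal that is the winner if there is one. When the council decides on independent yes/no questions, taking the majority on each question achieves exactly that. Matchings are computationally well behaved, so Dave expects something similar to work for assignments.

Carol's task is an instance of *voting on matchings*, introduced by Boehmer and Dierking [2026]. Their main result is a complexity classification for social welfare, Pareto optimality, and Condorcet winners. For the existence of Condorcet winners under affine utilities, it gives coNP-hardness without a matching upper bound (their Theorem 5.3). They leave open the complexity of Condorcet-consistent rules and the effect of having few voters.

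We determine the complexity for strong Condorcet winners. In particular, Dave is wrong unless $\mathrm P=\mathrm{NP}$.

### 1.1 Our Contributions

All our results concern affine utilities. Table 1 summarizes them. A star (★) signals that the full proof is in Appendix A.

| Problem | Boehmer and Dierking | This paper |
|---|---|---|
| sCW-Existence | coNP-hard | $\Delta_2^p$-complete [Theorem 4.1] |
| sCW-Existence, maximal matchings | coNP-hard | $\Delta_2^p$-complete [Theorem 5.1] |
| sCW-Existence, bounded treewidth | | in coNP [Theorem 4.7] |
| Outcome of Condorcet-consistent rules | open | $\Delta_2^p$-hard for every rule, tight for one [Theorem 4.1] |
| Egalitarian Welfare, $m$ voters, $m$ fixed | open | P for $m\le2$, equivalent to Exact Matching for $m\ge3$ [Theorem 3.1] |
| Egalitarian Welfare, parameter $m$ | open | W[1]-hard [Theorem 3.1] |

*Table 1: Results for affine utilities. The problems are defined in Section 2.*

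In Section 3, we consider egalitarian welfare with few voters. For any constant number of voters there is a randomized polynomial-time algorithm. Already for three voters, a deterministic one exists if and only if Exact Matching is in P.

Section 4 contains our main result, the $\Delta_2^p$-completeness of sCW-Existence. Since verifying a winner is in coNP, existence is strictly harder than verification unless $\mathrm{NP}=\mathrm{coNP}$. Under the same assumption, the degree bound of three is optimal.

The main obstacle is that matchings can be mixed. If two matchings differ in several alternating cycles, a challenger may switch only some of these cycles. We construct exponentially many perfect matchings such that *each single cycle* between two of them already carries their entire comparison. This lets us simulate elections over the independent sets of an arbitrary graph.

In Section 5, we extend the main result to the variant in which all candidates and preferred matchings are maximal. There the graphs remain bipartite, but their degree is unbounded.

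### 1.2 Related Work

In matching under preferences, the voters are the nodes and care only about their partners. Strong Condorcet winners are then called *strongly popular matchings*. They can be found in polynomial time [Biró et al., 2010; Brandt and Bullinger, 2022].

Hardness results for Condorcet winners are also known in multiwinner voting [Darmann, 2013] and in voting on binary issues. In the latter setting, Baharav et al. [2025] prove that existence is coNP-hard. They also point out that, when voters share the issue weights, every winner is an issue-wise majority outcome. This is the property that Dave has in mind. Our algorithm for bounded treewidth uses a similar exchange argument.

Closest to our main result is work on problems with unique solutions. Papadimitriou [1984] shows that uniqueness of an optimal traveling salesman tour is $\Delta_2^p$-complete. Gilboa et al. [2025] study strong Condorcet winners for voters given by Boolean circuits. They place the resulting class PCW between $\Delta_2^p$ and $\mathrm S_2^p$, which yields an $\mathrm S_2^p$ upper bound for our problem. Gilboa [2026] proves that strong popularity in additively separable and fractional hedonic games is PCW-complete. These models permit exponentially large utilities, and maximizing total utility in them is NP-hard. In our model, a voter distinguishes only linearly many utility levels, and total utility can be maximized in polynomial time.

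We borrow several tools:

- Pairs of voters that cancel on most comparisons go back to McGarvey [1953].
- Lemma 4.2 uses fingerprints modulo primes [Karp and Rabin, 1987]. It is a voting analogue of comparing integers by depth-two threshold circuits with small weights [Siu and Bruck, 1991].
- Our upper bound computes a maximal lottery [Fishburn, 1984] by the standard ellipsoid approach to bilinear games (see Gupta et al. [2016]).
- The reduction of several objectives to one exact objective follows Papadimitriou and Yannakakis [2000].

## 2 Preliminaries

An instance consists of a graph $G=(W,E)$ and a set $V$ of voters, each with a preferred matching $M^*(v)$. The *candidates* are all matchings of $G$. We write $[n]=\{1,\dots,n\}$ and use $\triangle$ for symmetric difference.

### 2.1 Utility Functions

**Definition 2.1 (Affine Utility).** Voter $v$ has utility $u(v,M)=\alpha_v|M^*(v)\cap M|+\beta_v$ for candidate $M$, where $\alpha_v>0$ and $\beta_v$ are rational.

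Our hardness results use only $\alpha_v=1$ and $\beta_v=0$. As intermediate steps, we need two other kinds of election.

**Definition 2.2 (Auxiliary Elections).** In an *independent set election*, the candidates are the independent sets of a graph, and each voter gives an integer weight to each node. In a *perfect matching election*, the candidates are the perfect matchings of a multigraph that has at least one, and each voter gives an integer weight to each edge. In both, utility is total weight. Weights may be negative and are encoded in unary.

### 2.2 Solution Concepts

**Definition 2.3 (Egalitarian Welfare).** The input is an instance and a rational number $k$. The question is whether some candidate gives every voter utility at least $k$.

In any election, the *margin* of a candidate $c$ over a candidate $c'$ is
$$\operatorname{mg}(c,c')=\sum_{v}\operatorname{sgn}\bigl(u(v,c)-u(v,c')\bigr).$$
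We say that $c$ *beats* $c'$ if this margin is positive. A *strong Condorcet winner*, or simply *winner*, beats all other candidates. There is at most one.

**Definition 2.4 (sCW-Existence).** The input is an instance. The question is whether it has a winner.

**Definition 2.5 (Condorcet-Consistent Rule).** A *rule* maps each instance to a candidate. It is *Condorcet-consistent* if it returns the winner whenever there is one. Its *outcome problem* asks whether a given edge belongs to the returned matching.

### 2.3 Tools

We use two standard operations on multigraphs. Both preserve bipartiteness and induce a bijection between the old and the new perfect matchings.

- *Splitting* replaces a node of degree at least four by a path with three nodes. Two of the old edges are attached to one end of the path, and the rest to the other end. The new edges get weight zero. Repeated splitting yields maximum degree at most three.
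- *Subdividing* replaces an edge $e$ by a path of odd length. The new perfect matching contains the odd-numbered edges of this path if the old one contained $e$, and the even-numbered edges otherwise.

We also rely on four published results.

**(R1)** For a Boolean formula $\Phi$ on $r$ variables, let $S_\Phi\subseteq\{0,1\}^r$ consist of $0^r$ and all satisfying assignments, read as binary numbers. Deciding whether $\max S_\Phi$ is odd is $\Delta_2^p$-complete under polynomial-time many-one reductions [Krentel, 1988].

**(R2)** For polytopes defined by inequalities whose encoding length has a known polynomial bound, exact separation and exact linear optimization reduce to each other in oracle-polynomial time. Here optimization returns an optimal point or reports that the polytope is empty. All 0/1-polytopes have such a description [Grötschel et al., 1988, Theorem 6.4.9 and Lemma 6.2.4].

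**(R3)** *Exact Matching* asks whether a graph with red and blue edges has a perfect matching with a given number of red edges. It is in RP [Mulmuley et al., 1987].

**(R4)** *Unary Bin Packing* asks whether items of given sizes fit into $d$ bins of a given capacity, with all numbers in unary. It is W[1]-hard with parameter $d$ [Jansen et al., 2013].

## 3 Social Welfare

Boehmer and Dierking show that Egalitarian Welfare is NP-complete under affine utilities. They ask whether it becomes polynomial-time solvable for a constant number of voters.

**Theorem 3.1 (★).** *Under affine utilities, Egalitarian Welfare with $m$ voters is*

1. *solvable in polynomial time for $m\le2$;*
2. *in RP, and equivalent to Exact Matching under polynomial-time Turing reductions, for every fixed $m\ge3$;*
3. *W[1]-hard with parameter $m$.*

*Proof sketch.* For fixed $m$ there are polynomially many overlap vectors, and each can be tested by one call to Exact Matching. For the lower bounds, we encode vector-valued edge weights by properly edge-colored paths. The color classes become the preferred matchings. The voters' demands add up to half the number of nodes, so only a perfect matching with exactly the prescribed color counts satisfies everyone. ∎

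To our knowledge, it is open whether Exact Matching on general graphs is in P. Du [2026] has announced a polynomial-time algorithm for bipartite graphs, which we do not use.

## 4 Condorcet Winners

This section proves our main result.

**Theorem 4.1.** *The following hold under affine utilities.*

1. *sCW-Existence is $\Delta_2^p$-complete.*
2. *The outcome problem of every Condorcet-consistent rule is $\Delta_2^p$-hard, even on instances that have a winner.*
3. *Some Condorcet-consistent rule is computable in polynomial time with an NP oracle.*

*Both hardness results hold under many-one reductions and on bipartite graphs of maximum degree three.*

We first prove hardness for independent set elections (Section 4.1) and then transfer it to matchings (Section 4.2). Section 4.3 adds the upper bound and completes the proof.

### 4.1 Voting on Independent Sets

One voter with small weights cannot strictly rank exponentially many candidates, but a majority of such voters can.

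**Lemma 4.2.** *Given a formula $\Phi$, one can construct in polynomial time*

1. *an independent set election that has a winner, together with a node that lies in the winner if and only if $\max S_\Phi$ is odd;*
2. *an independent set election that has a winner if and only if $\max S_\Phi$ is odd.*

*Proof.* We begin with voters who compare strings $\sigma\in\{0,1\}^r$. For $i\in[r]$ and each $\pi$ among the first $r^2$ primes, let $h_{i,\pi}(\sigma)\in\{0,\dots,\pi-1\}$ be the binary number $\sigma_1\cdots\sigma_{i-1}$ modulo $\pi$. The empty prefix has value zero. Introduce two voters with utilities
$$\sigma_i+2h_{i,\pi}(\sigma)\qquad\text{and}\qquad\sigma_i-2h_{i,\pi}(\sigma).$$
If $h_{i,\pi}(\sigma)\ne h_{i,\pi}(\sigma')$, these two voters cancel in $\operatorname{mg}(\sigma,\sigma')$. Otherwise they contribute $2(\sigma_i-\sigma_i')$.

Let $\sigma>\sigma'$, and consider the first position in which the strings differ. Earlier positions contribute zero, and this position contributes $2r^2$. At a later position, the prefixes differ by a nonzero integer of absolute value below $2^r$. This integer has fewer than $r$ prime divisors, so the position contributes at least $-2r$. Hence
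$$\operatorname{mg}(\sigma,\sigma')\ge2r^2-2r(r-1)>0. \tag{1}$$

*Construction:* Take a polynomial-size circuit of fan-in at most two with input gates $\sigma_1,\dots,\sigma_r$. It computes the binary digits of all $h_{i,\pi}(\sigma)$, and it has an acceptance gate that tests whether $\sigma\in S_\Phi$.

We use the usual consistency graph of the circuit. It has a node $(g,\tau)$ for each gate $g$ and each assignment $\tau$ to $g$ and its direct predecessors that respects the operation of $g$. For an input gate, $\tau$ is just a value. For the acceptance gate, we keep only the nodes with $\tau(g)=1$. Two nodes are adjacent if their assignments disagree on some gate.

Each of the $2r^3$ utilities above is an integer linear combination of gate values. The coefficients are polynomially bounded because the primes are. The corresponding voter gives node $(g,\tau)$ the weight $\tau(g)$ times the coefficient of $g$. We add $2r^3+1$ voters who give weight one to every node.

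*Correctness:* An independent set contains at most one node per gate. Call it *full* if it contains exactly one per gate. Full sets correspond bijectively to the evaluations of the circuit on strings in $S_\Phi$.

The added voters ensure that every full set beats every non-full independent set, and they are indifferent among full sets. By (1), the full set $x^*$ of $\max S_\Phi$ is therefore the winner. Let $j^*$ be the node of the input gate $\sigma_r$ with value one. Then $j^*\in x^*$ if and only if $\max S_\Phi$ is odd. This proves the first claim.

For the second claim, add a node that is adjacent only to $j^*$ and has weight zero for all voters. If $j^*\in x^*$, every other independent set differs from $x^*$ on the old nodes, so $x^*$ remains the winner. Otherwise, $x^*$ ties with its extension by the new node and beats all remaining candidates, so there is no winner. ∎

### 4.2 From Independent Sets to Matchings

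We now encode the vectors $x\in\{0,1\}^n$ by perfect matchings $M_x$. The next lemma says that any partial move from $M_x$ toward $M_y$ displays all ones of $y$. Moreover, up to a common positive factor, it changes $n$ fixed edge counts exactly as the complete move does.

**Lemma 4.3.** *In time polynomial in $n$, one can construct a bipartite graph $H_n$ of maximum degree three, disjoint edge sets $R_1,\dots,R_n$, and a label for each edge that is a conjunction of literals over $z_1,\dots,z_n$. Writing $M_x$ for the set of edges whose labels are true under $x\in\{0,1\}^n$, the following hold.*

1. *Every $M_x$ is a perfect matching. For every $j$, some edge has label exactly $z_j$.*
2. *Let $M\subseteq M_x\cup M_y$ be a perfect matching with $M\ne M_x$. Then:*
   - *(a) for every $j$ with $y_j=1$, some edge of $M\setminus M_x$ has the literal $z_j$ in its label;*
   - *(b) there is an integer $c\ge1$ such that $|M\cap R_j|-|M_x\cap R_j|=c\,(x_j-y_j)$ for all $j\in[n]$.*

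*Proof. Construction:* We arrange *cells* in $2n$ rows and $2n$ columns. Rows $2i-1$ and $2i$ are the *rows of $z_i$*, and they carry the literals $z_i$ and $\neg z_i$, respectively. Columns $2j-1$ and $2j$ both carry the variable $z_j$.

A cell with row literal $\ell$ and column variable $z$ has four nodes $a,b,p,q$ and four edges:

| Edge | $ab$ | $pq$ | $aq$ | $pb$ |
|---|---|---|---|---|
| Label | $\ell\wedge\neg z$ | $\neg\ell\wedge z$ | $\ell\wedge z$ | $\ell\wedge z$ |

Some labels are contradictory, which does no harm. The cells are connected as follows.

- *Row edges* in a row with literal $\ell$ have label $\neg\ell$. They join node $b$ of each cell to node $a$ of the next cell. In both rows of $z_i$, further row edges join a common node $s_i$ to node $a$ of the first cell, and node $b$ of the last cell to a common node $t_i$.
- *Column edges* in a column with variable $z$ have label $\neg z$. In odd columns, they join node $q$ in row $\rho$ to node $p$ in row $\rho+1$. In even columns, they join node $q$ in row $\rho$ to node $p$ in row $\rho-1$. Rows are counted modulo $2n$.

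Thus odd columns run cyclically downward and even columns run cyclically upward. Let $R_j$ consist of the $n$ edges of column $2j-1$ that lead from an even row to the next row.

*Correctness:* The nodes of types $a,p,t_i$ and those of types $b,q,s_i$ form a bipartition. The labels around each node are:

- $\neg\ell$, $\ell\wedge\neg z$, and $\ell\wedge z$ at nodes $a$ and $b$;
- $\neg z$, $\neg\ell\wedge z$, and $\ell\wedge z$ at nodes $p$ and $q$;
- $z_i$ and $\neg z_i$ at nodes $s_i$ and $t_i$.

In each case, every assignment makes exactly one label true. This proves the first claim and the degree bound.

For the second claim, let $T=\{i:x_i\ne y_i\}$, which is nonempty because $M\ne M_x$. The set $D=M_x\triangle M_y$ is a disjoint union of alternating cycles. We determine these cycles.

A row edge lies in $D$ if and only if the literal of its row changes value from $x$ to $y$. Likewise, a column edge lies in $D$ if and only if the variable of its column changes. Within a cell, the values $(\ell,z)=(0,0),(1,0),(0,1),(1,1)$ select the edge sets $\emptyset$, $\{ab\}$, $\{pq\}$, $\{aq,pb\}$, respectively. This gives the following cases.

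| What changes | Edges of $D$ inside the cell |
|---|---|
| neither $\ell$ nor $z$ | none |
| only $\ell$ | a path from $a$ to $b$, namely $ab$ or $aqpb$ |
| only $z$ | a path from $p$ to $q$, namely $pq$ or $pbaq$ |
| both, in opposite directions | $ab$ and $pq$ |
| both, in the same direction | $aq$ and $pb$ |

Call a cell of the last kind *turning*. In every other cell, a cycle of $D$ continues along the row or column on which it arrived.

If $j\notin T$, the columns of $z_j$ have no turning cells. If $j\in T$, both columns of $z_j$ have their turning cells in the same rows. These rows are exactly one of the two rows of $z_i$ for each $i\in T$.

For $i\in T$, let $i^+$ be the next element of $T$ in the cyclic order of $[n]$. Let $g_i\in[n]$ be the number of steps from $i$ to $i^+$, so that $g_i=n$ if $T=\{i\}$.

Follow $D$ from $s_i$ into either row $\rho$ of $z_i$, and suppose that the walk enters column $2j-1$ in row $\rho$.

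- If the cell there is not turning, the walk passes straight through columns $2j-1$ and $2j$.
- If the cell is turning, the walk runs down column $2j-1$ to the next turning cell, which lies in a row of $z_{i^+}$. On the way it uses exactly $g_i$ edges of $R_j$. It then moves to column $2j$, where it turns again. It runs up to the preceding turning cell, which is in row $\rho$, and leaves the column there.

In both cases, the walk leaves column $2j$ in row $\rho$. By induction on $j$, both walks from $s_i$ reach $t_i$, so they form a cycle $C_i$ of $D$. For each $j\in T$, exactly one of the two walks turns in column $2j-1$. Hence
$$|C_i\cap R_j|=\begin{cases}g_i&\text{if }j\in T,\\0&\text{otherwise.}\end{cases}\tag{2}$$

The cycles $C_i$ are distinct, since $C_i$ contains no $s_{i'}$ with $i'\ne i$. They also exhaust $D$. Indeed, the stretches between consecutive turning cells cover all column edges of $D$. Each column permutes the $2|T|$ walks among the $2|T|$ changing rows, so all row edges of $D$ are covered too. Finally, the table shows that no cycle of $D$ lies inside a single cell.

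It follows that $M=M_x\triangle\bigcup_{i\in I}C_i$ for some nonempty $I\subseteq T$. All edges of $R_j$ have label $\neg z_j$. By (2), switching $C_i$ therefore changes the number of matching edges in $R_j$ by $g_i(x_j-y_j)$. This proves (b) with $c=\sum_{i\in I}g_i$.

For (a), pick $i\in I$ and let $\rho$ be the row of $z_i$ whose literal $\ell$ is true under $y$. The cycle $C_i$ visits node $a$ of the cell in row $\rho$ and column $2j-1$. If $y_j=1$, the edge of $M_y$ at this node is $aq$, which has label $\ell\wedge z_j$. Since $C_i$ is alternating, this edge lies on $C_i$, and hence in $M\setminus M_x$. ∎

Next we add voters who punish inconsistent labels. We identify subsets of $[n]$ with their characteristic vectors.

**Proposition 4.4.** *Given an independent set election on a graph $\Gamma$ with node set $[n]$, one can construct in polynomial time a perfect matching election on a bipartite multigraph obtained from $H_n$ by adding parallel edges. A perfect matching is a winner of the new election if and only if it equals $M_x$ for a winner $x$ of the given election.*

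*Proof. Construction:* Let $w_1,\dots,w_m$ be the given weight functions. Add to $H_n$ an unlabeled parallel copy $Z$ of the perfect matching $M_{\mathbf 0}$.

A *conflict* is an unordered pair $\{e,f\}$ of edges of $H_n$, possibly with $e=f$, whose labels together contain

- two complementary literals, or
- two literals $z_j,z_k$ such that $jk$ is an edge of $\Gamma$.

Let $N(F)$ be the number of conflicts contained in an edge set $F$. Let $\mathbf 1_e$ be the weight function that is one on $e$ and zero elsewhere. There are three groups of voters, and all unspecified weights are zero.

- For each $v\in[m]$, a *simulating voter* gives weight $-w_v(j)$ to every edge of $R_j$, for all $j$.
- There are $m+1$ voters who give weight $-1$ to every edge of $Z$.
- For each conflict $\{e,f\}$, there are $2m+2$ triples of voters with the weight functions $\mathbf 1_e+\mathbf 1_f$, $-\mathbf 1_e$, and $-\mathbf 1_f$.

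*Correctness:* Fix perfect matchings $M$ and $M'$. Let $\delta_e$ be $1$ if $e\in M\setminus M'$, $-1$ if $e\in M'\setminus M$, and $0$ otherwise. One triple contributes $\operatorname{sgn}(\delta_e+\delta_f)-\delta_e-\delta_f$ to $\operatorname{mg}(M,M')$. This is $-1$ if $\delta_e=\delta_f=1$, it is $1$ if $\delta_e=\delta_f=-1$, and it is $0$ in all other cases. Thus
$$\begin{aligned}\operatorname{mg}(M,M')={}&(2m+2)\bigl(N(M'\setminus M)-N(M\setminus M')\bigr)\\&+(m+1)\operatorname{sgn}\bigl(|M'\cap Z|-|M\cap Z|\bigr)+\mu(M,M'),\end{aligned}\tag{3}$$
where $\mu$ is the margin among the simulating voters, so $|\mu|\le m$. We use three facts.

(i) Every conflict-free set of edges of $H_n$ is contained in some $M_y$, because the literals in its labels are consistent.

(ii) $M_y$ is conflict-free if and only if $y$ is independent. Indeed, all literals in the labels of $M_y$ are true under $y$, and $M_y$ contains an edge labeled $z_j$ whenever $y_j=1$.

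(iii) If $M'\subseteq M_x\cup M_y$ is a perfect matching other than $M_x$, then
$$\mu(M_x,M')=\sum_{v\in[m]}\operatorname{sgn}\bigl(w_v(x)-w_v(y)\bigr).$$
This holds because, by part (b) of Lemma 4.3, moving from $M_x$ to $M'$ changes the utility of simulating voter $v$ by $c\,(w_v(y)-w_v(x))$, with $c\ge1$.

$[\Rightarrow]$ Let $M$ be a winner. If $M$ contained a conflict, then $M\setminus Z$ would contain it, and (3) would give
$$\operatorname{mg}(M,Z)\le-(2m+2)+(m+1)+m<0.$$
So $M$ is conflict-free, as is $M_{\mathbf 0}$ by (ii). If $M$ contained an edge of $Z$, we would get $\operatorname{mg}(M,M_{\mathbf 0})\le-(m+1)+m<0$.

By (i), $M$ is therefore contained in some $M_x$. Both are perfect matchings, so $M=M_x$, and $x$ is independent by (ii). For every independent $y\ne x$, we have $M_y\ne M_x$, and (3), (ii), and (iii) give $\operatorname{mg}(x,y)=\operatorname{mg}(M_x,M_y)>0$. Hence $x$ is a winner.

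$[\Leftarrow]$ Let $x$ be a winner, and let $M'\ne M_x$ be a perfect matching. Since $M_x$ is conflict-free and avoids $Z$, the first two terms of $\operatorname{mg}(M_x,M')$ in (3) are nonnegative. If one of them is positive, it outweighs $\mu$, and $M_x$ beats $M'$.

Otherwise, $M'\setminus M_x$ is conflict-free and avoids $Z$. By (i), $M'\subseteq M_x\cup M_y$ for some $y$, and necessarily $y\ne x$. By part (a) of Lemma 4.3, every $z_j$ with $y_j=1$ occurs in a label of $M'\setminus M_x$. As this set is conflict-free, $y$ is independent. Now (iii) gives $\operatorname{mg}(M_x,M')=\operatorname{mg}(x,y)>0$. ∎

It remains to express the weights by preferred matchings and to admit non-perfect candidates.

**Lemma 4.5.** *Given a perfect matching election on a bipartite multigraph $H$, one can construct in polynomial time an instance of voting on matchings whose graph $G$ arises from $H$ by splitting and subdividing, such that:*

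1. *$G$ is simple and bipartite and has maximum degree at most three;*
2. *margins between corresponding perfect matchings are unchanged;*
3. *every perfect matching of $G$ beats every non-perfect matching.*

*In particular, the winners of the two elections correspond.*

*Proof. Construction:* Split nodes until all degrees are at most three. Let $L\ge1$ bound all absolute weights, and subdivide each edge $e$ into a path with $2L+3$ edges. Consider a voter with weight function $w$. From the path of $e$, the voter's preferred matching contains

- $w(e)$ of the edges numbered $3,5,\dots,2L+1$ if $w(e)\ge0$;
- $|w(e)|$ of the even-numbered edges if $w(e)<0$.

These edges form a matching, since none of them touches an end of its path. If there are $m$ given voters, we add, for each edge $f$ of $G$, another $m+1$ voters with preferred matching $\{f\}$.

*Correctness:* The overlap of a given voter with the image of a perfect matching $M$ is $w(M)+\sum_{e:w(e)<0}|w(e)|$. The second term does not depend on $M$. For any two matchings $A,A'$ of $G$, the added voters contribute $(m+1)(|A|-|A'|)$ to $\operatorname{mg}(A,A')$. This is zero if both matchings are perfect, and it exceeds $m$ if only $A$ is perfect. ∎

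### 4.3 Existence and Construction

The majority relation can have cycles, so there is no evident objective on which to run a binary search. We use instead that margins are bilinear in a space of polynomial dimension.

**Proposition 4.6.** *Under affine utilities, some Condorcet-consistent rule is computable in polynomial time with an NP oracle, and sCW-Existence is in $\Delta_2^p$. Both statements also hold if the candidates are the maximal matchings.*

*Proof.* For a candidate $M$, define a 0/1-vector $\chi(M)$ with two kinds of coordinates. For each edge $e$, one coordinate indicates whether $e\in M$. For each $v\in V$ and $k\in\{0,\dots,|E|\}$, the coordinate $(v,k)$ indicates whether $|M^*(v)\cap M|=k$.

Let $B$ be the matrix with entry $\operatorname{sgn}(k-k')$ in position $((v,k),(v,k'))$ and zeros elsewhere. Then $\operatorname{mg}(M,M')=\chi(M)^{\top}B\chi(M')$. Let $P$ be the convex hull of all vectors $\chi(M)$, and let
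$$Q=\{\xi\in P:\ \xi^\top B\chi(M')\ge0\text{ for all candidates }M'\}.$$

If $M^\circ$ is a winner, then $Q=\{\chi(M^\circ)\}$. Indeed, $\chi(M^\circ)$ lies in $Q$. Conversely, a convex combination $\sum_M\lambda_M\chi(M)$ in $Q$ satisfies $\sum_M\lambda_M\operatorname{mg}(M,M^\circ)\ge0$, which forces $\lambda_{M^\circ}=1$.

With an NP oracle, we can optimize any rational linear function over the vectors $\chi(M)$. We find the optimal value by binary search and then fix the edges one at a time. By (R2), we can thus separate over $P$. To separate a point $\xi$ from $Q$, we also minimize $\xi^\top B\chi(M')$ over all candidates $M'$. The inequalities added to $P$ have coefficients in $\{-1,0,1\}$, so (R2) applies to $Q$. We can therefore find a point of $Q$ if there is one.

If this point equals $\chi(M)$ for a candidate $M$, which we read off its edge coordinates, the rule returns $M$. Otherwise it returns a greedily chosen maximal matching. This rule is Condorcet-consistent. One more oracle query decides whether the returned candidate is a winner. ∎

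*Proof of Theorem 4.1.* Proposition 4.6 gives the third claim and membership in $\Delta_2^p$.

For hardness, we reduce from the problem in (R1). Apply Proposition 4.4 and then Lemma 4.5 to the second election of Lemma 4.2. The resulting instance has a winner if and only if $\max S_\Phi$ is odd. This proves the first claim.

Now apply the same two steps to the first election of Lemma 4.2, which has winner $x^*$ and distinguished node $j^*$. The image of $M_{x^*}$ is the winner of the resulting instance, so every Condorcet-consistent rule returns it. Take an edge of $H_n$ with label $z_{j^*}$. The first edge of its subdivision path is in the returned matching if and only if $j^*\in x^*$, that is, if and only if $\max S_\Phi$ is odd. This proves the second claim. ∎

### 4.4 Bounded Treewidth

Many reductions of Boehmer and Dierking use collections of paths and stars. Unless $\mathrm{NP}=\mathrm{coNP}$, such graphs cannot yield Theorem 4.1, and neither can graphs of maximum degree two.

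**Theorem 4.7 (★).** *Fix $k$. Under affine utilities and on graphs of treewidth at most $k$, some Condorcet-consistent rule is computable in polynomial time, and sCW-Existence is in coNP.*

*Proof sketch.* Consider the part of a winner on one side of a separator. It beats every other matching on that side that covers the same separator nodes. A dynamic program thus needs to keep only one matching for each subset of a bag. ∎

## 5 Maximal Matchings

Boehmer and Dierking also study the variant in which all candidates and all preferred matchings are maximal. The voters in Lemma 4.5 violate this restriction, but private pendant edges repair this.

**Theorem 5.1.** *Under affine utilities, all three claims of Theorem 4.1 hold when candidates and preferred matchings must be maximal. The hardness results hold on bipartite graphs.*

*Proof.* The upper bounds are part of Proposition 4.6.

*Construction:* Start with an instance on $G=(W,E)$ produced by Lemma 4.5, and replace each voter by $K=2|W|+1$ copies. For each copy $v$ and each node of $W$ not covered by $M^*(v)$, attach a new leaf to that node and add the new edge to $M^*(v)$.

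The new graph $G'$ is bipartite, and each of its edges has an endpoint in $W$. Every matching that covers $W$ is therefore maximal. This includes all preferred matchings and all perfect matchings of $G$.

*Correctness:* Margins between matchings of $G$ are multiplied by $K$. Let $M$ be a perfect matching of $G$, and let $M'$ be a matching of $G'$ that is not a perfect matching of $G$. Then $M'\cap E$ is not perfect in $G$ either, so $\operatorname{mg}(M,M'\cap E)\ge K$.

The matching $M'$ has at most $|W|$ new edges, and each of them affects only one voter. Thus $\operatorname{mg}(M,M')\ge K-2|W|>0$. It follows that a matching is a winner of the new instance if and only if it is a winner of the old one. ∎

## 6 Conclusion

Under affine utilities, deciding whether a strong Condorcet winner exists among the matchings of a graph is $\Delta_2^p$-complete. Part of the difficulty lies in identifying the winner, so every Condorcet-consistent rule inherits it. A Borda winner in the sense of Boehmer and Dierking, in contrast, can be found by one maximum-weight matching computation.

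We have not treated the existence of weak Condorcet winners or the approval-based utility models. Two further questions arise from our construction. First, its rows and columns cross, and we do not know whether Theorem 4.1 holds for planar graphs. Second, our lower bound is tight for one Condorcet-consistent rule, but particular rules such as Copeland or maximin may be harder.

## A Full Proofs

### A.1 Social Welfare

Both lower bounds in Theorem 3.1 rest on one construction. We write $\mathbf e_c$ for the $c$-th unit vector.

**Lemma A.1.** *Let $d\ge2$. Let $H$ be a multigraph with edge weights $\omega(e)\in\mathbb N_0^d$, and let $t\in\mathbb N_0^d$, with all numbers in unary. One can construct in polynomial time an instance of Egalitarian Welfare with $d+1$ voters that is a Yes-instance if and only if $H$ has a perfect matching of weight $t$.*

*Proof. Construction:* By splitting, we may assume that $H$ has maximum degree at most three. We may also assume that it has an even number $2h$ of nodes, since otherwise we output a trivial No-instance.

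Append a coordinate, possibly negative, to each $\omega(e)$ so that its coordinates sum to $1$. Append one to $t$ so that its coordinates sum to $h$. Every perfect matching has $h$ edges, so this does not change which perfect matchings have weight $t$.

We call the elements of $[d+1]$ *colors*. At each node, assign distinct colors from $\{1,2,3\}$ to the incident edge ends. Define the *value* of a word $c_1c_2\cdots$ of colors to be $\sum_i(-1)^{i-1}\mathbf e_{c_i}$. Since the coordinates of $\omega(e)$ sum to one, $\omega(e)$ is the value of a word of odd length $\|\omega(e)\|_1$.

A *pad* is a word $abcabc$ with $\{a,b,c\}=\{1,2,3\}$. It has even length and value zero, so inserting it into a word preserves the value. Any two distinct colors in $\{1,2,3\}$ can serve as its first and last letter.

Insert a pad at both ends of the word for $e$ and between any two of its letters. Choose the pads so that consecutive letters differ and the outermost letters are the colors assigned to the ends of $e$. This is possible: once one end letter of a pad is fixed, its other end letter has to avoid at most two of the three colors.

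Subdivide $e$ into a path colored by the resulting word. We obtain a simple graph $G=(W,E)$ with a proper edge coloring. Let $o\in\mathbb N_0^{d+1}$ count, by color, the even-numbered edges of all paths. Put $\tau=o+t$ and $k=\max_c\tau_c$.

The preferred matching of voter $c$ consists of all edges of color $c$ and $k-\tau_c$ additional isolated edges. We ask for egalitarian welfare at least $k$.

*Correctness:* The isolated edges can always be selected. So we have a Yes-instance if and only if some matching of $G$ has at least $\tau_c$ edges of each color $c$.

Each path has twice as many interior nodes as even-numbered edges. Hence $\sum_c\tau_c=\sum_co_c+h=|W|/2$. A matching of $G$ therefore meets all demands if and only if it is perfect and its vector of color counts is exactly $\tau$. The image of a perfect matching $M$ of $H$ has color counts $o+\omega(M)$. These equal $\tau$ if and only if $\omega(M)=t$. ∎

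*Proof of Theorem 3.1.* Whether a matching $M$ has egalitarian welfare at least $k$ depends only on its *overlap vector* $(|M^*(v)\cap M|)_{v\in[m]}$. There are at most $(|E|+1)^m$ such vectors.

**Two voters.** Delete the edges that lie in no preferred matching. What remains is a disjoint union of paths and cycles. Scan each component edge by edge and maintain all reachable states. A state consists of the overlap vector so far and two bits, which record whether the first and the latest edge of the current component are selected. This lists all attainable overlap vectors in polynomial time.

**Reduction to Exact Matching.** Fix $m$. Give each edge $e$ the weight
$$\omega(e)=\sum_{v\in[m]:\,e\in M^*(v)}(|E|+1)^{v-1}.$$
These weights are polynomially bounded. The weight of a matching encodes its overlap vector in base $|E|+1$.

Add a second copy of $G$, join each node to its twin, and give all new edges weight zero. The weights of the perfect matchings of this graph are exactly the weights of the matchings of $G$. Now subdivide each edge $e$ into a path with $2\omega(e)+1$ edges. Color $\omega(e)$ of its odd-numbered edges red and all its other edges blue.

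One Exact Matching query then tests whether a given overlap vector is attainable. We accept if and only if some attainable vector gives every voter utility at least $k$. This is a disjunction of polynomially many queries, so (R3) also gives membership in RP.

**Reduction from Exact Matching.** For fixed $m\ge3$, apply Lemma A.1 with $d=m-1$. Red edges get weight $\mathbf e_1$ and blue edges get weight zero. The target is the required number of red edges times $\mathbf e_1$.

**W[1]-hardness.** Consider an instance of Unary Bin Packing with $d\ge2$ bins of capacity $C$. We may assume that the total size is at most $dC$. Adding items of size one makes it exactly $dC$ without changing the answer.

For each item of size $s$, take two new nodes joined by $d$ parallel edges of weights $s\mathbf e_1,\dots,s\mathbf e_d$. Perfect matchings of weight $(C,\dots,C)$ correspond exactly to feasible packings. Lemma A.1 gives an equivalent instance with $d+1$ voters, and the claim follows from (R4). ∎

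### A.2 Condorcet Winners

*Proof of Theorem 4.7. Algorithm:* Compute a rooted tree decomposition of width at most $k$ and polynomial size in which every tree node has at most two children [Bodlaender, 1996]. Assign each edge of $G$ to one tree node whose bag contains both its endpoints.

For a tree node $b$, let $X_b$ be its bag, and let $E_b$ be the set of edges assigned to $b$ or its descendants. The *trace* of a matching in $E_b$ is the set of nodes of $X_b$ that it covers.

Proceed from the leaves to the root. At $b$, form all unions of one stored matching from each child and a subset of the edges assigned to $b$. Discard the unions that are not matchings, and group the others by trace. From each group, store the member that beats all other members, if there is one.

At the root, return the stored matching that beats all other stored matchings. If there is none, return $\emptyset$. At most $2^{k+1}$ matchings are stored per tree node, so the running time is polynomial.

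*Correctness:* Let $M^\circ$ be a winner. We show by induction that $A=M^\circ\cap E_b$ is stored at $b$. By the induction hypothesis, $A$ is among the unions formed at $b$.

Let $A'\ne A$ be a matching in $E_b$ with the same trace. An edge in $E_b$ and an edge outside $E_b$ can meet only in $X_b$. Hence $M'=(M^\circ\setminus A)\cup A'$ is a matching, and it differs from $M^\circ$. Overlaps are additive, so $\operatorname{mg}(A,A')=\operatorname{mg}(M^\circ,M')>0$. Thus $A$ is stored.

In particular, $M^\circ$ is stored at the root and is returned, so the rule is Condorcet-consistent. A winner exists if and only if the returned matching beats all other candidates, and this is a coNP condition. ∎
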